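# Sharp bounds on the number of weights in optimality conditions for pessimistic semivectorial bilevel programming problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The necessary optimality conditions of Liu, Wan, Chen and Wang for pessimistic semivectorial bilevel programming use one weighting of the follower's $l$ objectives. We give a counterexample to these conditions. We then determine how many weights are needed to certify stationarity up to a residual $\varepsilon$, for fixed $l\ge2$, normalized data and the worst case over all dimensions. For quadratic problems with an unconstrained follower of condition number at most $\kappa$, the number is asymptotic to

$$\frac{l}{(l-1)!}\binom{2l-2}{l-1}\left(\frac{\log\kappa\,\log(1/\varepsilon)}{2\pi^2}\right)^{l-1}$$

as first $\varepsilon\to0$ and then $\kappa\to\infty$. The same law gives the number of fixed-weight value functions that a deterministic method needs to solve such a problem globally to accuracy $\varepsilon$. For linear followers with constant matrices, certificates need exactly $\lceil\varepsilon^{-2}\rceil$ weights. For unconstrained strongly convex followers of finite smoothness, we find the exact order.

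**MSC:** 90C29; 90C46; 90C47; 41A46

**Keywords:** semivectorial bilevel programming; pessimistic formulation; scalarization; optimality condition; lower bound

## 1 Introduction

In a semivectorial bilevel programming problem [1], a leader chooses $x\in X\subset\mathbb R^n$. A follower with $l\ge2$ objectives then answers with a weakly efficient solution $z\in\mathbb R^m$ of

$$\mathbb R^l_+\text{-}\min_z f(x,z)\quad\text{s.t. } g(x,z)\le0. \tag{1.1}$$

Let $\Psi_{\rm wef}(x)$ be the set of these solutions. A leader who guards against every trade-off the follower might make solves

$$\min_{x\in X}\ \max_{z\in\Psi_{\rm wef}(x)}F(x,z). \tag{1.2}$$

Two hypotheses are in force throughout.

**Hypothesis 1** The set $X$ is nonempty, compact and convex.

**Hypothesis 2** For $x$ near $X$, the components of $f(x,\cdot)$ and $g(x,\cdot)$ are convex, and every convex combination of the objectives has a nonempty compact set of feasible minimizers.

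The usual treatment of (1.1) replaces the objectives by a weighted sum. In [2], Dempe, Gadhi and Zemkoho derived optimality conditions for the optimistic problem in this way. In [3], Dempe and Mehlitz showed that this scalarization can create artificial local solutions. In [4], Dempe, Mordukhovich and Zemkoho treated the pessimistic problem with a scalar follower. In [5], Liu, Wan, Chen and Wang combined the approaches of [2] and [4] and stated conditions for (1.2) that involve a single weight vector. In [6], Giovannelli, Kent and Vicente studied (1.2) for smooth strictly convex followers. They described the subdifferential of the leader's objective as a convex hull over all worst weights. By Carathéodory's theorem, $n+1$ weights suffice in such a formula.

We ask how close one can come to the single weight of [5]. Exact conditions need $n+1$ weights, even for linear-quadratic problems. We therefore allow a residual $\varepsilon$ and look for the least number of weights that works in all dimensions. Each weight stands for one lower-level problem to be solved and differentiated. Put

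$$d=l-1,\qquad c_l=\frac{l}{d!}\binom{2d}{d}(2\pi^2)^{-d}. \tag{1.3}$$

For fixed $l$, and with the normalizations given in Sections 4 and 5, the answers are as follows.

| Class of problems | Number of weights |
|---|---|
| Quadratic in $z$ at both levels, unconstrained follower with condition number at most $\kappa$ (Theorem 4.1) | $\sim c_l\big(\log\kappa\,\log(1/\varepsilon)\big)^d$ as $\varepsilon\to0$, then $\kappa\to\infty$ |
| Linear follower with constant matrices (Theorem 5.1) | exactly $\lceil\varepsilon^{-2}\rceil$ |
| Unconstrained strongly convex follower, $F$ and $\nabla_zf$ of class $C^{r+1}$ (Theorem 5.2) | of order $\varepsilon^{-2d/(d+2r)}$ |

The first line is the main result. Its lower bound already holds for linear $F$ and constant diagonal Hessians.

The closest earlier results concern parametric linear systems. In [7], Maday, Patera and Turinici obtained an upper bound of this product form for one parameter. We use their shifted logarithmic change of variable. For $l=2$, the constant $c_2=2/\pi^2$ is the one given by the classical Zolotarev numbers [8]. For several parameters, Bachmayr and Cohen [9] proved upper bounds of order $(\kappa\log(1/\varepsilon))^d$. In [10], Cohen, Dahmen, Dolbeault and Somacal treated high-contrast diffusion problems by dyadic subdivision, which makes the dependence on the contrast logarithmic. Sharp width asymptotics are known for full balls of holomorphic functions [11], but a follower generates only special rational functions. To our knowledge, the matching lower bound and the constant $c_l$ are new for $l\ge3$, also for parametric linear systems (Remark 4.1). Our proof uses Landau's method of counting eigenvalues by traces [12].

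The upper bounds in the other two lines adapt the sampling arguments of Maurey [13], Makovoz [14], and Siegel and Xu [15]. There our contribution is to show that bilevel problems attain these rates.

Section 2 collects the tools. Section 3 defines weight certificates and gives the counterexample to [5]. Section 4 treats quadratic problems, and Section 5 treats linear and smooth followers.

## 2 Preliminaries

Unmarked norms are Euclidean or the induced operator norms. Logarithms are natural, and $e_j$ is the $j$th coordinate vector.

### 2.1 Scalarization and subgradients

A *weight* is a point of

$$Y=\Big\{y\in\mathbb R^l\ \Big|\ y\ge0,\ \sum_ky_k=1\Big\}.$$

Normalizing by $\|y\|=1$, as in [5], gives the same scalarized problems. Let $\Psi(x,y)$ be the set of minimizers of $\langle y,f(x,\cdot)\rangle$ subject to $g(x,\cdot)\le0$. By convexity [5, Theorem 3.1],

$$\Psi_{\rm wef}(x)=\bigcup_{y\in Y}\Psi(x,y). \tag{2.1}$$

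We write $\bar\partial$ for the Clarke subdifferential and $N_X$ for the normal cone to $X$. The next lemma combines Fermat's rule with the rules for pointwise maxima [16, Sections 2.3, 2.4 and 2.8].

**Lemma 2.1** *Let $x^*$ be a local minimizer on $X$ of $\phi=\max_{y\in Y}\phi_y$. Suppose that either the family $(\phi_y)$ consists of finitely many functions, all Lipschitz near $x^*$, or $\phi_y(x)$ and $\nabla\phi_y(x)$ are jointly continuous for $y\in Y$ and $x$ near $x^*$. Then*

$$0\in\operatorname{co}\bigcup\{\bar\partial\phi_y(x^*)\mid\phi_y(x^*)=\phi(x^*)\}+N_X(x^*).$$

### 2.2 Tools from approximation theory

The following two facts are classical.

**Lemma 2.2** *Let $U$ be a $D$-dimensional space of bounded real functions on $Y$.*

(i) *Suppose that $U$ contains the constants. Every finitely supported measure $\mu\ge0$ is a convex combination of nonnegative measures on $\operatorname{supp}\mu$ that have at most $D$ atoms and agree with $\mu$ on $U$.*

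(ii) *There are points $y^1,\dots,y^D\in Y$ and a basis $u_1,\dots,u_D$ of $U$ with $u_i(y^j)=\delta_{ij}$ and $\|u_i\|_\infty\le2$. If $U\subset C(Y)$, one can take $\|u_i\|_\infty=1$.*

*Proof* In (i), the nonnegative measures on $\operatorname{supp}\mu$ that agree with $\mu$ on $U$ form a polytope defined by $D$ equations. Its vertices have at most $D$ atoms.

In (ii), fix a basis and choose points at which the modulus of its evaluation determinant is at least half its supremum. In the continuous case, choose points that attain the supremum. Then apply Cramer's rule. □

We extend a point $s\in\mathbb R^d$ by $s_l=0$, and a frequency $\omega\in\mathbb R^d$ by $\omega_l=-\sum_{k\le d}\omega_k$. Define

$$\Pi=\Big\{s\ \Big|\ \max_{k\le l}s_k-\min_{k\le l}s_k\le1\Big\},\qquad|\omega|_*=\frac12\sum_{k\le l}|\omega_k|,\qquad\Pi^\circ=\{\omega\mid|\omega|_*\le1\}.$$

**Lemma 2.3** *We have $\max_{s\in\Pi}\langle\omega,s\rangle=|\omega|_*$. The volumes are $|\Pi|=l$ and $|\Pi^\circ|=\binom{2d}{d}/d!$. Hence $c_l=|\Pi|\,|\Pi^\circ|\,(2\pi^2)^{-d}$.*

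*Proof* Since $\sum_{k\le l}\omega_k=0$, the maximum equals that of $\sum_{k\le l}\omega_ku_k$ over $u\in[0,1]^l$. This is $\sum_{k\le l}\omega_k^+=|\omega|_*$.

The unimodular map $s\mapsto(s_k-s_j)_{k\ne j}$ takes the part of $\Pi$ where $s_j$ is smallest onto $[0,1]^d$. So $|\Pi|=l$.

Finally, $\Pi^\circ$ is given by $\sum_{k\le d}\omega_k^+\le1$ and $\sum_{k\le d}\omega_k^-\le1$. Summing over orthants gives the volume $\sum_j\binom dj\frac1{j!(d-j)!}=\binom{2d}{d}/d!$. □

## 3 Optimal value function reformulation and weight certificates

As in [5], put

$$\varphi_p(x,y)=\max_{z\in\Psi(x,y)}F(x,z),\qquad\varphi_{pp}(x)=\max_{y\in Y}\varphi_p(x,y).$$

These maxima are attained in all problems considered below. By (2.1), a local solution of (1.2) is a local minimizer of $\varphi_{pp}$ on $X$. A weight $y$ is *worst at $x$* if $\varphi_p(x,y)=\varphi_{pp}(x)$.

**Definition 3.1** An *$\varepsilon$-certificate with $N$ weights* at $x^*$ consists of worst weights $y^1,\dots,y^N$, subgradients $\xi_i\in\bar\partial_x\varphi_p(x^*,y^i)$ and numbers $\nu_i\ge0$ with sum $1$ such that

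$$\operatorname{dist}\Big(-\sum_{i=1}^N\nu_i\xi_i,\ N_X(x^*)\Big)\le\varepsilon. \tag{3.1}$$

For a class $\mathcal C$ of problems, $N(\mathcal C,\varepsilon)$ is the least $N$ such that every local solution of every problem in $\mathcal C$ has such a certificate. Our classes do not restrict the number of variables or constraints.

For a smooth, strongly convex, unconstrained follower, $\xi_i$ is the usual adjoint gradient

$$\nabla_xF-\nabla^2_{xz}\langle y^i,f\rangle\,\big(\nabla^2_{zz}\langle y^i,f\rangle\big)^{-1}\nabla_zF .$$

Lemma 2.1 and Carathéodory's theorem give the following standard fact.

**Proposition 3.1** *If the functions $\varphi_p(\cdot,y)$ satisfy either assumption of Lemma 2.1 at a local solution $x^*$, then $x^*$ has a $0$-certificate with $n+1$ weights.*

Theorem 4.4 and Corollary 4.1 of [5] assert multiplier systems with one weight $y^*$. If $f$ and $g$ do not depend on $x$ and the leader's constraints are inactive, these systems imply

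$$0\in\operatorname{co}\{\nabla_xF(x^*,z)\mid z\in\Psi(x^*,y^*)\}. \tag{3.2}$$

This can fail for every weight.

**Example 3.1** Let $n=m=l=2$, $X=\{x\mid\|x\|^2\le1\}$ and $z^*=(1,-1)$. Put $f(x,z)=z-z^*$ and

$$g_1=\|z-(2,2)\|^2-10,\qquad g_2=\|z+(2,2)\|^2-10,$$

$$F=x_1\cos\vartheta+x_2\sin\vartheta,\qquad\vartheta=\tfrac\pi2(z_1-z_2).$$

The follower's feasible set is compact and strictly convex, so $\Psi$ is single-valued and continuous.

Both constraints are active at $z^*$, their gradients are independent, and

$$(1,4)+\tfrac{11}{16}\nabla g_1(z^*)+\tfrac1{16}\nabla g_2(z^*)=0.$$

Thus every $y$ near $y^*=(1,4)/5$ equals $-\sum_i\beta_i\nabla g_i(z^*)$, with $\beta_i$ positive and bounded away from zero. For such $y$ and all feasible $z$, convexity gives

$$\langle y,z-z^*\rangle=\sum_i\beta_i|\langle\nabla g_i(z^*),z-z^*\rangle|\ge c\|z-z^*\| \tag{3.3}$$

with a constant $c>0$. In particular, $\Psi(x,y)=\{z^*\}$ for $y$ near $y^*$.

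By symmetry, $-z^*$ is the response to $(4,1)/5$. By continuity, $\vartheta$ takes every value in $[-\pi,\pi]$ on $\Psi_{\rm wef}(x)$. Hence $\varphi_{pp}(x)=\|x\|$. The unique solution is $x^*=0$, and every weight is worst there.

The assumptions of the cited results hold at $(0,y^*,z^*)$:

- Both levels are regular, and the solution maps are continuous.
- Inequality (3.3) gives the calmness condition (4.14) of [5].
- The lower-level value function vanishes locally, so condition (4.16) of [5] reads $0=0$.
- The graph of $\Psi$ is locally affine, so its normal cone is a subspace.

Yet $\|\nabla_xF\|=1$ everywhere, so (3.2) fails for every weight.

The gap in [5] lies in its Section 4.3, where the union over worst weights is omitted before a convex hull is taken.

## 4 Main results

Let $\mathcal Q_{l,\kappa}$ be the class of problems without lower-level constraints in which

$$f_k=\tfrac12z^\top Q_k(x)z-b_k(x)^\top z,\qquad F=F_0(x)+\tfrac12z^\top Q_0(x)z+b_0(x)^\top z.$$

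The coefficients are of class $C^1$ and the matrices are symmetric. At every $x\in X$ we require:

- $\kappa^{-1}I\preceq Q_k\preceq I$ for $1\le k\le l$;
- for $0\le k\le l$, the coefficients $Q_k,b_k$ and their derivatives in unit directions have norm at most $1$.

The response $z(x,y)$ is unique and of class $C^1$, so Proposition 3.1 applies. Also $\|z(x,y)\|\le\kappa$ on $X\times Y$. The compact feasible set required in [5] can therefore be obtained by adding the inactive constraint $\|z\|^2\le4\kappa^2$.

Fix $\kappa>1$ and put

$$K=\log\kappa,\qquad\underline\gamma=c_lK^d,\qquad\overline\gamma=c_l\big(K+C_l(1+K)^{1/3}\big)^d,$$

where $C_l$ is a sufficiently large constant depending only on $l$. In the proofs, $C$ and $c$ denote positive constants independent of the accuracy, the dimensions and the particular problem.

The two polytopes of Lemma 2.3 explain the constant $c_l$. In logarithmic coordinates for the weight, the Hessians can shift the response over the region $K\Pi$. The frequencies visible at accuracy $e^{-E}$ fill the region $(E/\pi)\Pi^\circ$. We show that the number of weights is asymptotically the product of these two volumes divided by $(2\pi)^d$.

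### 4.1 Approximation of the fixed-weight value functions

**Proposition 4.1** *Let $\gamma>\overline\gamma$. For all small $\varepsilon$ there is a space $U$ of bounded real functions on $Y$, containing the constants, with $\dim U\le\gamma\log^d(1/\varepsilon)$ and the following property. For every problem in $\mathcal Q_{l,\kappa}$, every $x\in X$ and every unit vector $u$, the functions $\varphi_p(x,\cdot)$ and $\langle u,\nabla_x\varphi_p(x,\cdot)\rangle$ lie within uniform distance $\varepsilon$ of $U$.*

*Proof* Partition $Y$ into $l$ parts according to the last index at which $y_k$ is largest. We construct a space on each part and take the direct sum. By symmetry, it suffices to treat the part where $y_l$ is largest.

*Step 1: holomorphic extension.* Put $\tau=1/(2l\kappa)$ and write $y_k/y_l=e^{t_k}-\tau$ for $k\le d$. Then $t$ ranges in a cube of side

$$T_0=\log(1+2l\kappa)\le K+\log(3l).$$

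The response is $z=Q^{-1}b$, where

$$Q=\sum_{k\le d}e^{t_k}Q_k+\Big(Q_l-\tau\sum_{k\le d}Q_k\Big),\qquad b=b_l+\sum_{k\le d}(e^{t_k}-\tau)b_k.$$

The matrix in parentheses is at least $I/(2\kappa)$.

Fix $\theta\in(0,\pi)$ and let $t\in\mathbb C^d$ with $\operatorname{Im}t\in\theta\Pi$. The numbers $\operatorname{Im}t_1,\dots,\operatorname{Im}t_d,0$ lie within $\theta/2$ of some real $\alpha$. With $R=1+\sum_{k\le d}|e^{t_k}|$, this gives

$$\operatorname{Re}\big(e^{-\mathrm i\alpha}\,\bar v^\top Qv\big)\ge\frac{R\cos(\theta/2)}{2\kappa}\|v\|^2\qquad(v\in\mathbb C^m).$$

Hence $\|Q^{-1}\|\le2\kappa/(R\cos(\theta/2))$.

Let a prime denote the derivative in $x$ along $u$. The norms of $b$, $b'$ and $Q'$ are at most $2R$. So $z$ and $z'=Q^{-1}(b'-Q'z)$ are bounded in terms of $\kappa$ and $\theta$ alone.

Up to additive constants, the functions to be approximated are

$$\tfrac12z^\top Q_0z+b_0^\top z\qquad\text{and}\qquad\tfrac12z^\top Q_0'z+b_0'^\top z+(Q_0z+b_0)^\top z'.$$

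Let $\psi(t)$ be either one. It is holomorphic for $\operatorname{Im}t\in\operatorname{int}(\pi\Pi)$. For $\operatorname{Im}t\in\theta\Pi$ it is bounded by a constant $C_0=C_0(\kappa,\theta)$. After a real translation, we may assume that the cube is centered at $0$.

*Step 2: periodization.* Let $E$ be large, and put

$$M=(1+K)^{1/3},\qquad T=T_0+2M,\qquad a=E/M^2.$$

We use the standard Gaussian cutoff

$$\chi(t)=\prod_{k\le d}\sqrt{\frac a\pi}\int_{-T/2}^{T/2}e^{-a(t_k-s)^2}\,ds.$$

For real $t$ and $v$, we have $\chi(t)\ge0$ and

$$\sum_{j\in\mathbb Z^d}\chi(t+Tj)=1,\qquad|\chi(t+\mathrm iv)|\le e^{a\|v\|^2}\chi(t).$$

On the cube, the Gaussian tail bound gives $1-\chi\le de^{-aM^2}=de^{-E}$.

The function $\tilde\psi(t)=\sum_j(\chi\psi)(t+Tj)$ is therefore holomorphic, $T$-periodic in each variable and real on $\mathbb R^d$. It is bounded by $C_0e^{ad\pi^2}$ for $\operatorname{Im}t\in\theta\Pi$. On the cube, $|\tilde\psi-\psi|\le2dC_0e^{-E}$.

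*Step 3: truncation.* Shift the contour of integration and use Lemma 2.3. The Fourier coefficient of $\tilde\psi$ at $\omega\in(2\pi/T)\mathbb Z^d$ then has modulus at most $C_0\exp(ad\pi^2-\theta|\omega|_*)$. Keep the frequencies with

$$|\omega|_*\le\Omega:=\frac E\theta\Big(1+\frac{d\pi^2}{M^2}\Big).$$

Since $ad\pi^2-\theta\Omega=-E$, the discarded terms sum to at most

$$Ce^{-E}\sum_{j\ge0}(\Omega+j+1)^de^{-\theta j}\le CE^de^{-E}.$$

The real trigonometric polynomials with the retained frequencies form a space of dimension $(1+o(1))|\Pi^\circ|(T\Omega/2\pi)^d$. Summing over the $l$ parts gives

$$\dim U\le(1+o(1))\,c_l\Big[\frac\pi\theta\,T\Big(1+\frac{d\pi^2}{M^2}\Big)\Big]^dE^d.$$

Since $M\ge1$ and $K\le M^3$, we have $T(1+d\pi^2/M^2)\le K+C_lM$. It remains to fix $\theta$ close enough to $\pi$ and to take $E=\log(1/\varepsilon)+(d+1)\log\log(1/\varepsilon)$. □

### 4.2 Interpolation by responses of the follower

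For $s\in K\Pi$, put

$$q_k=\frac{e^{-s_k}}{\max_{j\le l}e^{-s_j}}\in[\kappa^{-1},1],\qquad\sigma_s(y)=\frac{q_ly_l}{\langle q,y\rangle}.$$

The function $\sigma_s$ is the response of a one-dimensional quadratic follower with Hessians $q_1,\dots,q_l$. A *sum of mass at most $A$* is a finite sum $\sum_ja_j\sigma_{s^j}$ with $s^j\in K\Pi$ and $\sum_j|a_j|\le A$.

**Proposition 4.2** *Let $0<\gamma<\underline\gamma$. For all large $E$, with $n=\lceil\gamma E^d\rceil$, there are weights $y^1,\dots,y^n$ and sums $L_1,\dots,L_n$ of mass at most $e^E$ such that $L_i(y^j)=\delta_{ij}$.*

*Proof* *Step 1: the kernel.* Identify the relative interior of $Y$ with $\mathbb R^d$ by $t_k=\log(y_k/y_l)$. Then

$$\sigma_s(y)=\sigma(t-s),\qquad\sigma(t)=\Big(1+\sum_{k\le d}e^{t_k}\Big)^{-1}.$$

Put $\mathcal D=(-1)^d\partial_1\cdots\partial_d$ and

$$H=\mathcal D\sigma=d!\,e^{t_1+\dots+t_d}\sigma^l=d!\,y_1\cdots y_l.$$

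Since $\min_ky_k\le e^{-\|t\|_\infty}$, we have

$$0<H(t)\le d!\,e^{-\|t\|_\infty}. \tag{4.1}$$

The substitution $w_k=e^{t_k}$ turns the Fourier transform of $H$ into Dirichlet's integral:

$$\widehat H(\omega)=d!\int_{(0,\infty)^d}\frac{\prod_{k\le d}w_k^{-\mathrm i\omega_k}}{(1+w_1+\dots+w_d)^l}\,dw=\prod_{k\le l}\Gamma(1-\mathrm i\omega_k).$$

For real $\beta$ we have $|\Gamma(1-\mathrm i\beta)|^2=\pi\beta/\sinh(\pi\beta)\ge e^{-\pi|\beta|}$. Therefore

$$|\widehat H(\omega)|\ge e^{-\pi|\omega|_*}. \tag{4.2}$$

*Step 2: counting concentrated functions.* By Lemma 2.3, we can fix $\eta\in(0,1)$ and $\rho\in C_c^\infty(\operatorname{int}K\Pi)$ with $0\le\rho\le1$ and

$$\gamma':=(2\pi^2)^{-d}|\Pi^\circ|\int(\rho^4-\eta\rho^2)>\gamma.$$

Define $\Omega$ by $\pi\Omega=E-2d\log E$. Let $P$ be the orthogonal projection of real $L^2(\mathbb R^d)$ onto the functions whose Fourier transforms are supported in $\Omega\Pi^\circ$. It is convolution with a kernel $k_\Omega(s)=\Omega^dk_1(\Omega s)$, and

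$$\int k_\Omega^2=\Lambda:=|\Pi^\circ|(\Omega/2\pi)^d.$$

The operator $S=\rho P\rho$ satisfies $0\preceq S\preceq I$. It is of trace class because $P\rho$ is Hilbert–Schmidt. Since $k_\Omega^2/\Lambda$ is an approximate identity,

$$\operatorname{tr}S=\Lambda\int\rho^2,\qquad\operatorname{tr}S^2=\iint\rho(s)^2\rho(s')^2k_\Omega(s-s')^2\,ds\,ds'=\Lambda\Big(\int\rho^4+o(1)\Big).$$

Let $W$ be the span of the eigenfunctions of $S$ with eigenvalue at least $\eta$. Then $\operatorname{tr}S^2\le\dim W+\eta\operatorname{tr}S$. For large $E$, this yields

$$\dim W\ge(\gamma'-o(1))(\pi\Omega)^d\ge n.$$

*Step 3: bounding the mass.* To $u\in W$ assign

$$v=H*(\rho u)=\int_{K\Pi}\mathcal D(\rho u)(s)\,\sigma_s\,ds. \tag{4.3}$$

The second expression extends $v$ continuously to $Y$.

Let $\|u\|_2=1$. Then $u=Su_1$ with $\|u_1\|_2\le1/\eta$, so $\rho u=\rho^2P(\rho u_1)$. By Plancherel's theorem, the derivatives of $P(\rho u_1)$ of order at most $d$ have $L^2$ norm at most $C\Omega^d$. Leibniz's rule and the Cauchy–Schwarz inequality give

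$$\|\mathcal D(\rho u)\|_1\le C\Omega^d. \tag{4.4}$$

On the other hand, $\|P(\rho u)\|_2^2=\langle Su,u\rangle\ge\eta$. By (4.2), $\|v\|_2^2\ge\eta e^{-2\pi\Omega}$. By (4.1), $|v(t)|\le Ce^{-\|t\|_\infty}$, so the integral of $v^2$ over $\|t\|_\infty>2\pi\Omega$ is $o(e^{-2\pi\Omega})$, uniformly in $u$. Hence

$$\|v\|_\infty\ge c\,\Omega^{-d/2}e^{-\pi\Omega}. \tag{4.5}$$

The map $u\mapsto v$ is thus injective, and its image $V\subset C(Y)$ has dimension at least $n$. By (4.4) and (4.5), every $v\in V$ has a representation (4.3) whose density has $L^1$ norm at most

$$C\Omega^{3d/2}e^{\pi\Omega}\|v\|_\infty\le e^E\|v\|_\infty.$$

*Step 4: finite sums.* Apply Lemma 2.2(ii) to an $n$-dimensional subspace of $V$. This gives weights $y^j$ and functions $v_i\in V$ with $v_i(y^j)=\delta_{ij}$ and $\|v_i\|_\infty=1$. By Step 3, the vector $(v_i(y^j))_{j\le n}$ lies in the closed convex hull of

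$$\big\{\pm e^E(\sigma_s(y^j))_{j\le n}\ \big|\ s\in K\Pi\big\}.$$

This set is compact, so its convex hull is already closed. A finite convex combination representing the vector defines $L_i$. □

### 4.3 Construction of the bilevel problems

The next lemma lets us prescribe the worst weights. Its proof is the classical argument for simultaneous approximation and interpolation.

**Lemma 4.1** *Let $\mathcal R$ be the linear span of the functions $1/\langle q,y\rangle$ with $q\in[\kappa^{-1},1]^l$. For distinct weights $y^1,\dots,y^n$, some $\psi\in\mathcal R$ vanishes at these weights and is negative elsewhere on $Y$.*

*Proof* Take $q=(q_0,\dots,q_0)$ with $\kappa^{-1}<q_0<1$. At this point the partial derivatives of $1/\langle q,y\rangle$ in $q$ are, on $Y$, nonzero multiples of the monomials in $y$. They are limits in $C^2(Y)$ of difference quotients. So there are $\psi_\nu\in\mathcal R$ converging in $C^2(Y)$ to

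$$\psi_\infty(y)=-\prod_j\|y-y^j\|^2.$$

Let $J$ record the values and first derivatives along $Y$ at all $y^j$. Let $J^+$ be a linear right inverse of $J:\mathcal R\to J(\mathcal R)$. It is bounded because its domain has finite dimension. Since $J\psi_\nu\to0$, the functions $\tilde\psi_\nu=\psi_\nu-J^+J\psi_\nu$ also converge to $\psi_\infty$, and $J\tilde\psi_\nu=0$.

Put $\Delta(y)=\min_j\|y-y^j\|$. Taylor's formula gives $|\tilde\psi_\nu-\psi_\infty|\le o(1)\Delta^2$ uniformly on $Y$, whereas $\psi_\infty\le-c'\Delta^2$ for some $c'>0$. Take $\psi=\tilde\psi_\nu$ with $\nu$ large. □

Call a problem *diagonal* if $F$ is linear, the matrices $Q_k$ are constant and diagonal, and the vectors $b_k$ are affine in $x$.

**Lemma 4.2** *Let $L=(L_1,\dots,L_n)$ consist of sums of mass at most $A$, and put $\lambda=1/(2A\sqrt n)$.*

(i) *There are diagonal matrices $\kappa^{-1}I\preceq Q_k\preceq I$, a matrix $B$ with $\|B\|\le1$ and a vector $b_0$ with $\|b_0\|\le\frac12$ such that*

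$$y_l\,B^\top\Big(\sum_ky_kQ_k\Big)^{-1}b_0=\lambda L(y)\qquad(y\in Y). \tag{4.6}$$

(ii) *Let $X=\{x\in\mathbb R^n\mid\|x\|\le\frac12\}$, $p\in\mathbb R^n$ and $\psi\in\mathcal R$. For some $\eta>0$, there is a diagonal problem in $\mathcal Q_{l,\kappa}$ with*

$$\varphi_p(x,y)=\lambda\langle L(y)-p,x\rangle+\eta^2\psi(y). \tag{4.7}$$

*Proof* (i) Absorbing the factors $q_l\le1$ into the coefficients, write

$$L_i(y)=\sum_j\frac{a_{ij}\,y_l}{\langle q^{ij},y\rangle},\qquad\sum_j|a_{ij}|\le A.$$

Introduce one follower variable for each pair $(i,j)$. Let $Q_k$ have diagonal entries $q_k^{ij}$, and put

$$(Bw)_{ij}=\sqrt{|a_{ij}|/A}\;w_i,\qquad(b_0)_{ij}=\operatorname{sign}(a_{ij})\sqrt{|a_{ij}|/(4An)}.$$

The norm bounds and (4.6) follow by substitution.

(ii) Take $b_l(x)=Bx$, $b_k=0$ for $1\le k<l$, and $F=b_0^\top z-\lambda\langle p,x\rangle$. By (4.6), this gives the first term of (4.7).

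Write $\psi=\sum_j\beta_j/\langle q^j,y\rangle$ and introduce further follower variables $\zeta_j$. Add $\sum_j(\frac12q_k^j\zeta_j^2-\eta\beta_j\zeta_j)$ to each $f_k$, and add $\eta\sum_j\zeta_j$ to $F$. The response is $\zeta_j=\eta\beta_j/\langle q^j,y\rangle$, which gives the second term. For small $\eta$, all norm bounds hold. □

### 4.4 The number of weights

**Theorem 4.1** *For every $l\ge2$ and $\kappa>1$, with $K=\log\kappa$,*

$$c_lK^d\le\liminf_{\varepsilon\to0}\frac{N(\mathcal Q_{l,\kappa},\varepsilon)}{\log^d(1/\varepsilon)}\le\limsup_{\varepsilon\to0}\frac{N(\mathcal Q_{l,\kappa},\varepsilon)}{\log^d(1/\varepsilon)}\le c_l\big(K+C_l(1+K)^{1/3}\big)^d. \tag{4.8}$$

*The lower bound holds already for global solutions of diagonal problems.*

*Proof* For the upper bound, let $x^*$ be a local solution and put $h=\nabla_x\varphi_p(x^*,\cdot)$. Proposition 3.1 gives a finitely supported probability measure $\mu$ on the worst weights with $-\int h\,d\mu\in N_X(x^*)$.

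Take $U$ from Proposition 4.1 with accuracy $\varepsilon/2$. By Lemma 2.2(i), some probability measure $\tilde\mu$ on at most $\dim U$ worst weights agrees with $\mu$ on $U$. For every unit vector $u$, it follows that $|\int\langle u,h\rangle\,d(\tilde\mu-\mu)|\le\varepsilon$. So $\tilde\mu$ is an $\varepsilon$-certificate.

For the lower bound, fix $0<\gamma<\underline\gamma$. Apply Proposition 4.2 and Lemma 4.2 with

$$E=\log(1/\varepsilon)-2d\log\log(1/\varepsilon),\qquad A=e^E.$$

For small $\varepsilon$,

$$n=(\gamma+o(1))\log^d(1/\varepsilon),\qquad\frac\lambda n=\frac{\varepsilon\log^{2d}(1/\varepsilon)}{2n^{3/2}}>2\varepsilon. \tag{4.9}$$

In (4.7), take $p=(1/n,\dots,1/n)$ and the function $\psi$ of Lemma 4.1. Then

$$\varphi_{pp}(x)\ge\frac1n\sum_j\varphi_p(x,y^j)=0=\varphi_{pp}(0).$$

So $x^*=0$ is a global solution, and it is interior to $X$. Its worst weights are exactly $y^1,\dots,y^n$, with gradients $\lambda(e_j-p)$. A convex combination that omits $y^j$ has $j$th coordinate $-\lambda/n$. By (4.9), every $\varepsilon$-certificate uses all $n$ weights. □

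**Corollary 4.1** *For every $n\ge1$, $l\ge2$ and $\kappa>1$, some diagonal problem in $\mathcal Q_{l,\kappa}$ with $n$ leader variables has a global solution at which every $0$-certificate needs $n+1$ weights. For diagonal problems with $\kappa=1$, one weight always suffices.*

*Proof* Keep $n+1$ of the weights and functions of Proposition 4.2. Use the preceding construction and restrict $x\in\mathbb R^{n+1}$ to the hyperplane $\sum_ix_i=0$. The gradients $\lambda(e_j-p)$ lie in this hyperplane, so none can be omitted.

If $\kappa=1$, then $\varphi_p$ is affine in $y$. Any certificate can then be replaced by the single weight $\sum_i\nu_iy^i$. □

The same count governs global solution. Consider a deterministic method that knows $X$, $l$ and $\kappa$ and chooses weights adaptively. For each chosen $y$ it receives the entire function $\varphi_p(\cdot,y)$ on $X$, and all other computation is free. It must return $x\in X$ with $\varphi_{pp}(x)\le\min_X\varphi_{pp}+\varepsilon$. Let $N_{\rm sol}(\varepsilon)$ be the least worst-case number of weights used by such a method on $\mathcal Q_{l,\kappa}$.

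**Theorem 4.2** *The bounds (4.8) also hold for $N_{\rm sol}(\varepsilon)$. The upper bound is achieved with weights that depend only on $l$, $\kappa$ and $\varepsilon$.*

*Proof* Take $U$ from Proposition 4.1 with accuracy $\varepsilon'=\varepsilon/\log^{d+1}(1/\varepsilon)$, and put $D=\dim U$. With $y^i$ and $u_i$ from Lemma 2.2(ii),

$$\Big|\varphi_p(x,y)-\sum_{i\le D}u_i(y)\varphi_p(x,y^i)\Big|\le(1+2D)\varepsilon'\le\frac\varepsilon2 \tag{4.10}$$

on $X\times Y$ for small $\varepsilon$. Minimizing over $x$ the supremum over $y$ of the sum gives an $\varepsilon$-optimal point.

For the lower bound, take $n$, $L$ and $\lambda$ as in (4.9), and the data of Lemma 4.2(i). Let $X=[-\frac12,\frac12]$ and $F=b_0^\top z$. For $w\in\mathbb R^n$ with $\|w\|_\infty\le1$, consider the two problems with

$$b_l(x)=n^{-1/2}\big(\tfrac12\pm x\big)Bw,\qquad b_k=0\quad(1\le k<l).$$

They belong to $\mathcal Q_{l,\kappa}$. By (4.6),

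$$\varphi_p(x,y)=\lambda n^{-1/2}\big(\tfrac12\pm x\big)\langle w,L(y)\rangle.$$

Suppose that the method uses fewer than $n$ weights when $w=0$. Some $w\ne0$ is orthogonal to $L(y)$ at all these weights. Scale it so that $\max_iw_i=\|w\|_\infty=1$. On both resulting problems the method receives only zero functions, so it returns the same point $x$.

Since $L(y^j)=e_j$, we have $\max_y\langle w,L(y)\rangle\ge1$. Both problems therefore have optimal value $0$, and in one of them $\varphi_{pp}(x)\ge\lambda/(2\sqrt n)>\varepsilon$. □

The example in Theorem 4.1 separates the worst weights from the others by a small term. The next result shows that this affects only the constant. The order of the lower bound persists when every weight is admissible.

**Theorem 4.3** *Let $l\ge2$, $\kappa>1$ and $0<\gamma<c_lK^d/(el^2)$. For all small $\varepsilon$, some diagonal problem in $\mathcal Q_{l,\kappa}$ has a global solution at which every weight is worst, and at which every $\varepsilon$-certificate uses more than $\gamma\log^d(1/\varepsilon)$ weights.*

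*Proof* Put $E_1=\log(1/\varepsilon)$ and $N=\lfloor\gamma E_1^d\rfloor$. Choose $\gamma_1\in(el^2\gamma,\underline\gamma)$ and apply Proposition 4.2 with $\gamma_1$ and $E=dE_1/l$. Use (4.7) with $A=e^E$, $\psi=0$ and $p$ in the unit simplex of $\mathbb R^n$. Since $\sum_jp_j\varphi_p(x,y^j)=0$, the origin is a global solution. Every weight is worst there.

Let $\Sigma$ be the set of convex combinations of $N$ values of $\lambda L$. It suffices to find $p$ with $\operatorname{dist}(\lambda p,\Sigma)>\varepsilon$.

The functions $\sigma_s$ are uniformly bounded and uniformly Lipschitz on $Y$. Since $\lambda A\sqrt n=\frac12$, the map $\lambda L$ is bounded and Lipschitz with constants depending only on $l$ and $\kappa$. A point of $\Sigma$ is described by $Nl$ parameters in $[0,1]$. Hence $\Sigma$ is covered by $(CN/\varepsilon)^{Nl}$ balls of radius $\varepsilon$.

If no suitable $p$ existed, the concentric balls of radius $2\varepsilon$ would cover all points $\lambda p$. The projections of these points onto the first $n-1$ coordinates cover $[0,\lambda/n]^{n-1}$. Comparing volumes gives

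$$\Big(\frac{\lambda}{4n\varepsilon}\Big)^{n-1}\le\Big(\frac{CN}\varepsilon\Big)^{Nl}.$$

After taking logarithms and dividing by $E_1^{d+1}$, this reads $\gamma_1(d/l)^d/l\le\gamma l+o(1)$. Since $(d/l)^d>1/e$, it contradicts the choice of $\gamma_1$ for small $\varepsilon$. □

**Remark 4.1** Consider the systems $(\sum_ky_kQ_k)z(y)=\sum_ky_kb_k$ with $\kappa^{-1}I\preceq Q_k\preceq I$ and $\|b_k\|\le1$. The least dimension of a subspace within distance $\varepsilon$ of all $z(y)$, in the worst case over these systems, also satisfies (4.8).

For the upper bound, apply (4.10) to $F=\langle u,z\rangle$ for all unit vectors $u$. For the lower bound, take the data of (4.6) and (4.9), with $b_l=b_0$ and the other right-hand sides zero. The contraction $B^\top$ maps $z(y^j)$ to $\lambda e_j$. Every proper subspace of $\mathbb R^n$ misses one of these vectors by at least $\lambda/\sqrt n>\varepsilon$.

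## 5 Problems with linear or smooth lower-level problems

Let $\mathcal L_l$ be the class of problems with $f=Az$ and $g=Gz-b(x)$, where $A$ and $G$ are constant matrices. We normalize by requiring all functions $\varphi_p(\cdot,y)$ to be finite and $1$-Lipschitz on a neighborhood of $X$.

**Theorem 5.1** *For every $l\ge2$ and $\varepsilon>0$, we have $N(\mathcal L_l,\varepsilon)=\lceil\varepsilon^{-2}\rceil$.*

*Proof* A feasible $z$ belongs to $\Psi(x,y)$ exactly when $-A^\top y$ lies in the cone generated by the active rows of $G$. There are finitely many such cones, hence finitely many functions $\varphi_p(\cdot,y)$. So Proposition 3.1 gives a $0$-certificate, and its subgradients have norm at most $1$.

Following Maurey [13], draw $N$ of them independently with probabilities $\nu_i$. The mean square distance of their average from $\sum_i\nu_i\xi_i$ is at most $1/N$. This proves the upper bound.

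For the lower bound, let $X$ be the unit ball of $\mathbb R^n$. Let $v_1,\dots,v_{n+1}$ be unit vectors with mutual inner products $-1/n$. The follower chooses $z$ in the unit simplex of $\mathbb R^{2n+1}$, and

$$f_1=\sum_jj^2z_j,\qquad f_2=\dots=f_l=-\sum_jjz_j,\qquad F=\sum_{i=1}^{n+1}z_{2i-1}\langle v_i,x\rangle-2\sum_{i=1}^nz_{2i}.$$

Vertex $j$ has scalarized cost $y_1j^2-(1-y_1)j$. So $\Psi(x,y)$ is a vertex or an edge between consecutive vertices, and every vertex occurs. For $\|x\|<2$, each $\varphi_p(\cdot,y)$ is therefore either $-2$ or one of the functions $\langle v_i,\cdot\rangle$.

Thus $\varphi_{pp}=\max_i\langle v_i,\cdot\rangle$, and $x^*=0$ is the solution. A convex combination of at most $N$ of the $v_i$ satisfies

$$\Big\|\sum_i\nu_iv_i\Big\|^2=\frac{n+1}n\sum_i\nu_i^2-\frac1n\ge\frac{n+1-N}{nN}.$$

If $N<\varepsilon^{-2}$, the right-hand side exceeds $\varepsilon^2$ for large $n$. □

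For an integer $r\ge1$ and $\kappa\ge1$, let $\mathcal S_{l,r,\kappa}$ be the class of problems without lower-level constraints that satisfy the following:

- $F\in C^{r+1}$, $f_k\in C^{r+2}$ and $\nabla^2_{zz}f_k\succeq\kappa^{-1}I$;
- all derivatives of $F$ and of $\nabla_zf_k$ of orders $1,\dots,r+1$ have multilinear operator norm at most $1$;
- $\|\nabla_zf_k(x,0)\|\le1$ for $x\in X$.

**Theorem 5.2** *Let $l\ge2$. There are constants $c,C>0$, depending only on $l$, $r$ and $\kappa$, such that for all small $\varepsilon$,*

$$c\,\varepsilon^{-2d/(d+2r)}\le N(\mathcal S_{l,r,\kappa},\varepsilon)\le C\,\varepsilon^{-2d/(d+2r)}.$$

*Proof* On $X\times Y$ we have $\|z(x,y)\|\le\kappa$. Differentiate the equation $\sum_ky_k\nabla_zf_k(x,z)=0$ repeatedly. This bounds the derivatives of $z(x,y)$ up to order $r+1$ in terms of $l$, $r$ and $\kappa$. So at a local solution $x^*$, the map $h=\nabla_x\varphi_p(x^*,\cdot)$ has $r$th derivative bounded by $C$.

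Let $\mu$ be the measure of a $0$-certificate. We use stratified sampling with local polynomials, as in [14, 15], while keeping the coefficients nonnegative. Partition $Y$ into at most $M^d$ convex cells of diameter at most $C/M$. Split $\mu$ into at most $2M^d$ measures $\mu_j$, each carried by one cell and of mass at most $M^{-d}$.

Apply Lemma 2.2(i) to the polynomials of degree less than $r$. It gives independent random measures $\tilde\mu_j\ge0$ with mean $\mu_j$. Each has at most $\binom{d+r-1}{d}$ atoms, all in $\operatorname{supp}\mu_j$, and agrees with $\mu_j$ on these polynomials.

The vectors $\int h\,d(\tilde\mu_j-\mu_j)$ are independent and centered. By Taylor's formula, their norms are at most $CM^{-d-r}$. Their sum therefore has mean square norm at most $CM^{-d-2r}$. Some realization of $\sum_j\tilde\mu_j$ is a certificate with $O(M^d)$ weights and residual $O(M^{-(d+2r)/2})$. This proves the upper bound.

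For the lower bound, let $m=d$, $f_k=\frac12\|z-e_k\|^2$ for $k\le d$, and $f_l=\frac12\|z\|^2$. The response is $z=(y_1,\dots,y_d)$. For any $n$, choose responses $z^1,\dots,z^n$ at mutual distances at least $3\delta$, where $\delta=cn^{-1/d}\le1$.

Fix a smooth function $\rho$ supported in the unit ball with $\rho(0)=1$, and put $\rho_i(z)=\rho((z-z^i)/\delta)$. Let $X$ be the unit ball of $\mathbb R^n$ and

$$F(x,z)=c'\delta^{r+1}\sum_{i=1}^n\Big(\rho_i(z)-\frac1n\Big)\sin\frac{x_i}\delta.$$

The supports of the $\rho_i$ are disjoint, and the remaining terms form an average. So the derivative bounds hold for some $c'>0$ independent of $n$.

Since $F(0,\cdot)=0$ and $\sum_jF(x,z^j)=0$, the origin is a global solution. Its gradients are $h(y)=c'\delta^r(\rho_i(z)-1/n)_{i\le n}$. A convex combination of at most $n/2$ of them has at least $n/2$ coordinates equal to $-c'\delta^r/n$. Its norm is therefore at least

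$$c'\delta^r/\sqrt{2n}=c''n^{-(d+2r)/(2d)}.$$

Taking the largest $n$ for which this exceeds $\varepsilon$ completes the proof. □

## 6 Conclusions

The one-weight conditions of [5] are not necessary for optimality, and no number of weights independent of the dimension gives exact certificates. For approximate certificates, the required number depends on the structure of the problem. In the three normalized classes studied here, it is $\lceil\varepsilon^{-2}\rceil$ for linear followers, a smaller power of $1/\varepsilon$ for smooth strongly convex followers, and of order $\log^{l-1}(1/\varepsilon)$ for quadratic problems with $\kappa>1$.

In the quadratic case, the two coefficients in (4.8) differ by a factor $1+O((\log\kappa)^{-2/3})$ as $\kappa\to\infty$. We have not determined the exact coefficient for fixed $\kappa$, nor the behavior when $l$ grows with $1/\varepsilon$.
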